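\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\indic}{\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}

\title[Dimension-free uniformization]{Transporting a measure onto the uniform one: dimension-free bounds for the oscillation cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

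\begin{abstract}
We prove that every probability density bounded by $1$ on $\R^n$ can be transported exactly onto the Lebesgue measure on $[0,1]^m$, for any $m\le(1-\ve)n$, by a map whose Lipschitz constant depends only on $\ve$. No convexity, smoothness or lower bound on the density is needed. Gaussian targets are reached in the same way, up to an exponentially small error in total variation. These results follow from a bound on the oscillation cost $\omega_\delta(T)=\sup_{|x-x'|<\delta}|T(x)-T(x')|$ of Lesesvre, Pegon and Santambrogio, valid for every atomless source and every pair of dimensions. For $m=n$ it determines the least cost of making a measure uniform, at all scales at once, up to a polylogarithmic factor with universal constants. The proof combines Gaussian random fields with the heat flow.
\end{abstract}

\maketitle

\noindent{\bf MSC 2020} Primary: 49Q22, Secondary: 60G15, 46B09, 28A75

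\noindent{\bf Keywords:} transport maps, modulus of continuity, Lipschitz images of measures, Dvoretzky theorem, heat flow

\tableofcontents

\section{Introduction and motivations}

Suppose that a population is unevenly spread in space, and that we want to relocate it so that it becomes exactly uniform. How far apart are we forced to send two neighbours?

Lesesvre, Pegon and Santambrogio \cite{LPS} met this question in the design of privacy-preserving location services. A server must detect pairs of users at distance less than $\delta$, but it should not be able to recognize cities from the density of the positions it receives. The users therefore transmit $T(x)$ in place of $x$, where $T$ sends their distribution $\mu$ to a uniform measure, and the protocol is efficient when
$$\omega_\delta(T)=\sup_{|x-x'|<\delta}|T(x)-T(x')|$$
is small. It is proved in \cite{LPS} that a minimizer exists on the real line. Its authors also point out that what the application calls for is a way to produce maps of small cost. This is the problem that we address, in every dimension: we estimate the minimal cost and we construct maps which nearly achieve it.

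There is one evident obstruction. A ball which carries much mass must be spread over a large volume, hence over a large diameter. We show that there is almost no other one, and that this remains true when the dimension grows. The clearest instance is the following (Corollary \ref{cor:lip}).

\begin{quote}
\emph{If $\mu$ is a probability on $\R^n$ with density at most $1$, and $m\le(1-\ve)n$, there is a map $T:\R^n\to[0,1]^m$ with $\Lip(T)\le C(\ve)$ such that $T_\#\mu$ is the Lebesgue measure on $[0,1]^m$.}
\end{quote}

This applies, for instance, to the uniform measure on any measurable set of volume one, even an unbounded or totally disconnected one. The statement is false for $m=n\ge2$. In that case we obtain $\omega_\delta(T)\le C\delta\log^{C}(2+\sqrt n/\delta)$ for all $\delta>0$, with $C$ universal. Both facts come from Theorem \ref{thm:main}, which covers every atomless measure.

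Several lines of research lead near this statement. The first is the prescribed Jacobian equation. Positive H\"older densities on a smooth domain can be made uniform by diffeomorphisms \cite{DM}, and densities bounded above and below by H\"older maps \cite{RY,McM}. Bi-Lipschitz solutions may fail to exist \cite{BK,McM}, and so may Lipschitz ones, as Dymond, Kalu\v za and Kopeck\'a showed \cite{DKK}; see \cite{Dym} for a logarithmic bound in a random discrete version. If one only asks for a Lipschitz \emph{surjection} onto $[0,1]^m$, it exists from every compact space of Hausdorff dimension larger than $m$, by Keleti, M\'ath\'e and Zindulka \cite{KMZ}, and from every set of positive measure in $\R^m$, by a recent theorem of G\'asp\'ar \cite{Gas}. A surjection can be built from a small, well-chosen part of the source, whereas here all the mass has to be placed.

Dimension-free Lipschitz bounds for transport maps start with Caffarelli's contraction theorem \cite{Caf}. Kim and Milman \cite{KM} obtained such maps from the heat flow, and both approaches now cover various perturbations of log-concave measures \cite{Nee,MS,FMS,Gwo}. In these works the source has a positive density, whose logarithm is controlled through its first or second derivatives. We show that a small loss of dimension allows one to replace such assumptions by a bound on the mass of balls. Our maps are not monotone, and in general they could not be.

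Finally, the result is a nonlinear Dvoretzky theorem for measures. Following a suggestion of Gromov, Klartag \cite{Kla} proved that every absolutely continuous measure on $\R^n$ has nearly radial \emph{linear} images in dimension of order $\log n$. Nearly Gaussian marginals exist in dimension of order $\log n/\log\log n$ under moment assumptions \cite{Mec}, and in dimension $n^c$ for convex bodies \cite{KlaCLT}. With Lipschitz maps one reaches dimension $(1-\ve)n$. The image is then exactly uniform or, if one prefers, exponentially close to a Gaussian (Theorem \ref{thm:gauss}).

Our map is the composition of a random map $F$ into the torus $\R^m/\Z^m$, of the flow induced by the heat equation, and of a folding of the torus onto the cube. The map $F$ is a sum of Gaussian fields, one for each scale. It is classical that such fields regularize measures \cite{Kah}. In high dimension, however, $F_\#\mu$ cannot be expected to be close to uniform, because the small biases of its $m$ coordinates accumulate. We aim at a one-sided bound instead. The heat evolution $\rho_t$ of any measure satisfies $t\nabla^2\log\rho_t\ge-\Id$, which just fails to make the flow Lipschitz. We improve the right-hand side to $-\kappa\,\Id$, with $\kappa$ summable over dyadic times. The main idea is to represent the \emph{noise} of the heat equation as a second Gaussian field evaluated at the same point $x$, and to condition on the sum of the two fields. The Hessian bound then becomes an estimate on the least eigenvalue of a random Gram matrix. This conditioning was suggested by Eldan's stochastic localization \cite{Eld}.

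Section 2 sets up the problem and proves the lower bound. Section 3 states the main theorem and builds the map. Section 4 shows through counter-examples which features of the statement are necessary. Gaussian and other targets are left to Section 5.

\section{The uniformization problem and its volume bound}

Let $n,m\ge1$, let $\mu$ be a Borel probability on $\R^n$ with no atom, and let $\lambda_m$ be the Lebesgue measure on $[0,1]^m$. Norms of vectors are Euclidean, $\|\cdot\|$ is the operator norm, and balls are open. The letters $c,C$ stand for positive universal constants.

We fix a convex Borel set $\Omega$ with $\mu(\Omega)=1$, for instance $\Omega=\R^n$, and compute $\omega_\delta$ over pairs of points of $\Omega$. The quantity to be estimated is
$$K_\delta:=\inf\{\omega_\delta(T)\;:\;T:\Omega\to\R^m \text{ Borel},\ T_\#\mu=\lambda_m\}.$$
When $\Omega$ is the support of $\mu$ this is the problem of \cite[Section 2]{LPS}, and otherwise it is the variant of \cite[Section 5.2]{LPS}. All our upper bounds are proved with $\Omega=\R^n$, so they hold for either definition.

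\subsection{Concentration radii}

Set $Q(r):=\sup_x\mu(B(x,r))$. This function is nondecreasing and left-continuous, and tends to $1$ at infinity. It tends to $0$ at $0$, because $Q(r)^2\le(\mu\otimes\mu)(|x-x'|<2r)$ and $\mu$ has no atom. Hence the following definition makes sense.

\begin{defn}
For $j\ge1$ and $\delta>0$ we set
$$r_j:=\max\{r>0: Q(r)\le2^{-jm}\},\qquad v_j(\delta):=2^{-j}\min\Big\{1,\frac{\delta}{r_j}\Big\},$$
and we call $V_\delta:=\sup_{j\ge1}v_j(\delta)\in(0,\frac12]$ the \textbf{volume bound} at scale $\delta$.
\end{defn}

\subsection{A lower bound on the cost}

We shall use that the unit ball of $\R^m$ has volume at most $(2\pi e/m)^{m/2}$.

\begin{prop}\label{prop:low}
For every $\delta>0$ we have $K_\delta\ge\frac1{13}\sqrt m\,V_\delta$.
\end{prop}

\begin{proof}
Let $T_\#\mu=\lambda_m$ and $r>r_j$. Some ball $B$ of radius $r$ has $\mu(B)>2^{-jm}$. Two points of $B\cap\Omega$ can be joined within $\Omega$ by at most $1+2r/\delta$ steps shorter than $\delta$. Thus $T(B\cap\Omega)$ lies in a closed ball of radius $(1+2r/\delta)\,\omega_\delta(T)$, whose volume must exceed $2^{-jm}$. Letting $r\downarrow r_j$ gives
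$$2^{-j}\le 3\sqrt{2\pi e/m}\;\max\{1,r_j/\delta\}\;\omega_\delta(T),$$
and $3\sqrt{2\pi e}<13$.
\end{proof}

\begin{rem}
The same proof applies to the transport plans of \cite[Section 5.2]{LPS}, so splitting the mass does not help. The bound is a continuous analogue of the local density bound for the bandwidth of a graph \cite{Fei}.
\end{rem}

\section{Existence of a nearly optimal transport map}

Our main theorem reverses Proposition \ref{prop:low}, with a weighted sum in place of the supremum. We have not tried to optimize the exponent.

\begin{thm}\label{thm:main}
For all $n,m\ge1$ and every atomless probability $\mu$ on $\R^n$, there is a continuous map $T:\R^n\to[0,1]^m$ such that $T_\#\mu=\lambda_m$ and
\begin{equation}\label{eq:main}
\omega_\delta(T)\le C\sqrt{n+m}\;\sum_{j\ge1}j^{44}\,v_j(\delta)\qquad\text{for all }\delta>0 .
\end{equation}
\end{thm}

Let us first deduce the statements of the introduction.

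\begin{cor}\label{cor:lip}
Let $0<\ve<1$. If $Q(r)\le(r/R)^s$ for all $r>0$ and $m\le(1-\ve)s$, then
$$\Lip(T)\le C\ve^{-45}\sqrt n/R.$$
In particular $\Lip(T)\le C\ve^{-45}$ if $\mu$ has a density bounded by $1$ and $m\le(1-\ve)n$.
\end{cor}

\begin{proof}
Covering a cube of positive mass by small balls shows that $s\le n$, so $m\le n$. We have $r_j\ge R\,2^{-(1-\ve)j}$, whence $v_j(\delta)\le2^{-\ve j}\delta/R$, and $\sum_jj^{44}2^{-\ve j}\le C\ve^{-45}$. For a density bounded by $1$, take $s=n$ and $R=\sqrt{n/(2\pi e)}$.
\end{proof}

Conversely, a Lipschitz transport onto $\lambda_m$ can exist only if $Q(r)=O(r^m)$.

\begin{cor}\label{cor:log}
For every atomless $\mu$ and every $\delta>0$,
$$c\sqrt m\;V_\delta\;\le\; K_\delta\;\le\;\omega_\delta(T)\;\le\; C\sqrt{n+m}\;V_\delta\,\log^{45}(1/V_\delta).$$
If $m=n$ and $\mu$ has a density bounded by $1$, then $\omega_\delta(T)\le C\delta\log^{45}(2+\sqrt n/\delta)$.
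\end{cor}

\begin{proof}
For every $V>0$ we have $\sum_jj^{44}\min\{V,2^{-j}\}\le CV\log^{45}(2+1/V)$. Moreover $v_j(\delta)\le\min\{V,2^{-j}\}$ holds with $V=V_\delta$ and, in the second case, with $V=\delta\sqrt{2\pi e/n}$.
\end{proof}

\subsection{Preliminary remarks and definitions}

Let $\Lambda$ be either $\Z^m$ or $\{0\}$; the second case will serve only in Section 5. Functions on $\R^m/\Lambda$ are identified with $\Lambda$-periodic functions on $\R^m$. We write
$$g_t(y)=(2\pi t)^{-m/2}e^{-|y|^2/(2t)},\qquad p_t(y)=\sum_{z\in\Lambda}g_t(y+z),\qquad t_j=4^{-j}.$$
On the line, the sum of the integer translates of a unimodal function is at most its maximum plus its integral. Together with $(1+s)e^{-s/2}\le2e^{-s/4}$ for $s\ge0$, this gives, for $t\le\frac12$,
\begin{equation}\label{eq:heat}
p_t\le(2/\sqrt t)^m,\qquad\sum_{z\in\Lambda}\Big(1+\frac{|y+z|^2}{t}\Big)g_t(y+z)\le2\,(2/\sqrt t)^m .
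\end{equation}

If $\pi$ is a finite positive measure of mass $|\pi|$, then $\Var_\pi$ and $\Cov_\pi$ refer to the probability $\pi/|\pi|$. Given a Borel map $F:\R^n\to\R^m$, the function $\rho=(F_\#\mu)*p_t$ is a smooth positive probability density on $\R^m/\Lambda$. Let $\Pi_y$ be the measure on $\R^n\times\Lambda$ with density $g_t(y+z-F(x))$ with respect to the product of $\mu$ and the counting measure. Its mass is $\rho(y)$, and differentiating twice we find
\begin{equation}\label{eq:cov}
\Id+t\nabla^2\log\rho(y)=\Cov_{\Pi_y}(W)\ge0,\qquad W(x,z):=\frac{F(x)-z}{\sqrt t}.
\end{equation}

\begin{rem}
The two expressions
$$|\pi|\Var_\pi(f)=\min_{a\in\R}\int(f-a)^2d\pi,\qquad\rho\,\nabla^2\log\rho=\nabla^2\rho-\frac{\nabla\rho\otimes\nabla\rho}{\rho}$$
are \textbf{superadditive}, in $\pi$ and in $\rho$ respectively, for sums as well as for integrals. For the second one this is the Cauchy--Schwarz inequality. In particular, a bound $\nabla^2\log\rho\ge-a\,\Id$ is preserved by convolution with a positive measure.
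\end{rem}

Here is how such bounds produce Lipschitz maps. The construction is that of Kim and Milman \cite{KM}, run forward in time; see also \cite{MS}.

\begin{prop}\label{prop:flow}
Let $\sigma$ be the sum of a compactly supported probability on $\R^m$ and of a nonnegative multiple of some $g_s$, and let $\rho_t=\sigma*p_t$. Suppose that $t_j\nabla^2\log\rho_{t_j}\ge-a_j\Id$ for all $j\ge1$, where $a_j\ge0$. Then for every $t\in(0,1)$ there is a map of $\R^m/\Lambda$ which sends $\rho_t$ to $\rho_1$ and has Lipschitz constant at most $\exp(\frac32\sum_ja_j)$. If $\Lambda=\Z^m$, then for every $t>1$ there is also an $e^{1/2}$-Lipschitz map sending $\rho_1$ to $\rho_t$.
\end{prop}

\begin{proof}
The equation $\partial_t\rho_t=\frac12\Delta\rho_t$ is the continuity equation for the field $w_t=-\frac12\nabla\log\rho_t$. This field is smooth and grows at most linearly, locally uniformly in $t>0$. Its flow therefore exists and carries each $\rho_t$ to the later ones. If $\nabla^2\log\rho_t\ge-a(t)\Id$, two trajectories satisfy $\frac{d}{dt}|y-y'|^2\le a(t)|y-y'|^2$, so the flow is $\exp(\frac12\int a)$-Lipschitz. By the remark above we may take $a=a_j/t_j$ on $[t_j,t_{j-1}]$, an interval of length $3t_j$.

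If $\Lambda=\Z^m$, then $p_t(y)=\prod_i\vartheta_t(y_i)$, where $\vartheta_t(s)=1+2\sum_{k\ge1}e^{-2\pi^2k^2t}\cos(2\pi ks)$. This series shows that
\begin{equation}\label{eq:theta}
|\log\vartheta_t|\le10^{-2},\qquad|(\log\vartheta_t)''|\le e^{-t}\qquad\text{for }t\ge1 .
\end{equation}
The Hessian of $\log p_t$ is diagonal, so we may take $a(t)=e^{-t}$ for $t\ge1$.
\end{proof}

We now introduce the random maps. Let $\Phi:\R^n\to\ell^2(\mathbb N^n)$ have coordinates $\Phi_\alpha(x)=e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$, so that $\langle\Phi(x),\Phi(x')\rangle=e^{-|x-x'|^2/2}$.

\begin{defn}
A \textbf{field at scale $\ell$} is a random map $H:\R^n\to\R^m$ of the form $H(x)=\sum_\alpha\Phi_\alpha(x/\ell)\,\xi_\alpha$, where the $\xi_\alpha$ are independent standard Gaussian vectors of $\R^m$.
\end{defn}

Such a field is stationary and almost surely smooth, and each $H(x)$ is a standard Gaussian vector. It is not globally Lipschitz, so we truncate it. \emph{From now on, $\kappa$ denotes the inverse of an integer, with $\kappa\le10^{-2}$.} The standard facts on Gaussian processes and nets that we use can be found in \cite{AT,Ver}.

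\begin{prop}\label{prop:trunc}
If $H$ is a field at scale $\ell$, there is a map $\hat H:\R^n\to\R^m$, depending measurably on $H$, such that
$$|\hat H|\le\frac{\sqrt m}{\kappa},\qquad\Lip(\hat H)\le\frac{3\sqrt{n+m}}{\kappa\ell},\qquad\PP\big(\hat H(x)\ne H(x)\big)\le e^{-m/\kappa}\ \text{ for all }x .$$
\end{prop}

\begin{proof}
We may assume $\ell=1$. Let $L=\sqrt{n+m}/\kappa$ and
$$A=\{x:\ |H(x)|\le\sqrt m/\kappa\ \text{ and }\ \|DH\|\le L\text{ on }B(x,1)\}.$$
The function $\dist(x,A)$ is lower semicontinuous in $(H,x)\in C^1_{\rm loc}\times\R^n$, hence measurable. Put $\chi=(1-\dist(\cdot,A))_+$, with $\chi=0$ if $A$ is empty. Where $\chi>0$ we have $\|DH\|\le L$ and $|H|\le2L$, so $\chi H$ is $3L$-Lipschitz. Let $\hat H$ be the projection of $\chi H$ onto the closed ball of radius $\sqrt m/\kappa$ centred at $0$. Then $\hat H=H$ on $A$, and by stationarity it remains to bound $\PP(0\notin A)$.

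For unit vectors $u,v$, differentiating the covariance gives $|\partial_u\Phi|=1$ and $|\partial_u\partial_v\Phi|\le\sqrt3$. Consider the Gaussian process $\langle\theta,\partial_uH(x)\rangle$, indexed by $|\theta|=|u|=1$ and $|x|\le1$. It has variance $1$, and its increments have variance at most
$$\big(|\theta-\theta'|+|u-u'|+\sqrt3\,|x-x'|\big)^2\le5\big(|\theta-\theta'|^2+|u-u'|^2+|x-x'|^2\big).$$
By the Sudakov--Fernique inequality, $\E\sup_{B(0,1)}\|DH\|\le\sqrt5(\sqrt m+2\sqrt n)\le5\sqrt{n+m}$. Also $\E|H(0)|\le\sqrt m$. Gaussian concentration now gives
$$\PP(0\notin A)\le2\exp\big(-\tfrac m2(\kappa^{-1}-5)^2\big)\le e^{-m/\kappa}.\qedhere$$
\end{proof}

\subsection{The proof}

The first two lemmas show that, on a measure with no heavy ball, a field has variance almost $1$ in every direction, whatever fixed function is added to it. The first one uses the tensor power argument of Welch \cite{Wel}.

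\begin{lem}\label{lem:welch}
Let $\pi$ be a probability on $\R^n$ such that
\begin{equation}\label{eq:light}
\pi(B(x,\ell/\kappa))\le\kappa^{6m}\qquad\text{for all }x,
\end{equation}
and let $\Psi=\Phi(\cdot/\ell)$. Then $\int|P\Psi|^2d\pi\le5\kappa$ for every orthogonal projection $P$ of rank $d\le3m\kappa^{-4}$.
\end{lem}

\begin{proof}
Consider the positive operator $A=\int\Psi^{\otimes m}\otimes\Psi^{\otimes m}d\pi$. When $|x-x'|\ge\ell/\kappa$ we have $0\le\langle\Psi(x),\Psi(x')\rangle\le e^{-1/(2\kappa^2)}\le\kappa^3$. Hence the Hilbert--Schmidt norm of $A$ satisfies
$$\|A\|_{HS}^2=\iint\langle\Psi(x),\Psi(x')\rangle^{2m}\,d\pi(x)\,d\pi(x')\le2\kappa^{6m}.$$
The operator $A'=P^{\otimes m}AP^{\otimes m}$ has trace $\int|P\Psi|^{2m}d\pi$. Its range lies in the $m$-th symmetric power of the range of $P$, so its rank is at most $\binom{d+m-1}{m}\le(4e\kappa^{-4})^m$. By the Jensen and Cauchy--Schwarz inequalities,
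$$\Big(\int|P\Psi|^2d\pi\Big)^{2m}\le(\tr A')^2\le\operatorname{rank}(A')\,\|A\|_{HS}^2\le(8e\kappa^2)^m\le(5\kappa)^{2m}.\qedhere$$
\end{proof}

\begin{lem}\label{lem:gram}
Let $\pi$ be a probability on $\R^n\times\Lambda$ whose first marginal satisfies \eqref{eq:light}, and let $f\in L^2(\pi;\R^m)$, both deterministic. Let $H$ be a field at scale $\ell$, viewed as a function of the first variable. Then, with probability at least $1-e^{-m/\kappa}$,
$$\Cov_\pi(f+H)\ge(1-7\kappa)\,\Id .$$
\end{lem}

\begin{proof}
The coordinates $H^1,\dots,H^m$ are independent centred Gaussian elements of $L^2(\pi)$. Their covariance operator is $JJ^*$, where $J:\ell^2\to L^2(\pi)$ is given by $Ja=\langle a,\Psi\rangle$. It has the same nonzero eigenvalues as $J^*J=\int\Psi\otimes\Psi\,d\pi$, and trace $1$. Set $D=m\kappa^{-4}$. The $(D+1)$-th eigenvalue is at most $1/D$, and by Lemma \ref{lem:welch} the $3D$ largest ones add up to at most $5\kappa$.

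Let $P$ be the projection of $L^2(\pi)$ onto the orthogonal complement of the constants, of the $m$ coordinates of $f$, and of the first $D$ eigenvectors of $JJ^*$. Its kernel has dimension at most $3D$. Therefore $\Sigma=PJJ^*P$ satisfies
$$\|\Sigma\|\le1/D,\qquad1-5\kappa\le\tr\Sigma\le1 .$$
Let $\Gamma$ be the Gram matrix of $PH^1,\dots,PH^m$. Since $P$ kills the constants and the coordinates of $f$, for every unit vector $\theta$ we have
$$\Var_\pi\langle\theta,f+H\rangle\ge\|P\langle\theta,H\rangle\|^2_{L^2(\pi)}=\langle\Gamma\theta,\theta\rangle .$$
For fixed $\theta$, the right-hand side has the law of $\sum_is_i\zeta_i^2$, where the $s_i$ are the eigenvalues of $\Sigma$ and the $\zeta_i$ are independent standard Gaussians. Recall that $\E e^{u(\zeta_i^2-1)}\le e^{2u^2}$ for $|u|\le\frac14$. As $\max_i s_i$ and $\sum_i s_i^2$ are at most $1/D$, Chernoff's bound with parameter $\pm D\kappa/4$ gives
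$$\PP\big(|\langle\Gamma\theta,\theta\rangle-\tr\Sigma|>\kappa\big)\le2e^{-D\kappa^2/8}.$$
The unit sphere has a $\frac14$-net with at most $9^m$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. Hence $\|\Gamma-(\tr\Sigma)\Id\|\le2\kappa$, except with probability at most $2\cdot9^me^{-m/(8\kappa^2)}\le e^{-m/\kappa}$.
\end{proof}

The next lemma is the central step. It says that adding one field to an \emph{arbitrary} map $b$ improves the trivial bound in \eqref{eq:cov} by a factor of order $\kappa$, wherever the density is not too small.

\begin{lem}\label{lem:key}
Let $0<t\le\frac14$ and $r>0$ satisfy
\begin{equation}\label{eq:hyp}
Q(r)\le(\kappa^{12}\sqrt t)^m,\qquad e^{-1/(2\kappa)}\le\kappa^{12}t .
\end{equation}
Let $b:\R^n\to\R^m$ be a deterministic bounded Borel map, let $H$ be a field at scale $\kappa r$, and set
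$$\hat F=b+\sqrt{t/\kappa}\;\hat H,\qquad\hat\rho=(\hat F_\#\mu)*p_t .$$
Then, with probability at least $1-2e^{-m/(2\kappa)}$,
$$t\nabla^2\log\hat\rho(y)\ge-20\kappa\,\Id\qquad\text{at every $y$ such that }\hat\rho(y)\ge\kappa^{4m}.$$
\end{lem}

\begin{proof}
Put $M=(\kappa\sqrt t)^{-m}$ and $\eta=e^{-m/(2\kappa)}$. By \eqref{eq:heat}, the number $M$ bounds both $p_{\kappa t}$ and the sum in \eqref{eq:heat}. By \eqref{eq:hyp},
\begin{equation}\label{eq:M}
MQ(r)\le\kappa^{11m},\qquad\eta M\le\eta M^2\le\kappa^{10m}.
\end{equation}
Let $\alpha=\kappa^{-1/2}$ and $\beta=\sqrt{1-2\kappa}$. We first study the untruncated map $F=b+\alpha\sqrt t\,H$, with $\rho$, $\Pi_y$ and $W$ as in \eqref{eq:cov}.

\smallskip\noindent\emph{Step 1: the noise as a second field.}
Let $H'$ be an independent copy of $H$, write $\E'$ for the expectation over $H'$ alone, and set $\tilde F=F+\beta\sqrt t\,H'$. Let $\pi_y$ be the measure on $\R^n\times\Lambda$ with density $g_{\kappa t}(y+z-\tilde F(x))$ with respect to the product of $\mu$ and the counting measure. Its mass $Z(y)$ is a probability density on $\R^m/\Lambda$. Each $H'(x)$ is a standard Gaussian vector, and $\beta^2t+\kappa t+\kappa t=t$. Comparing densities at each point $(x,z)$, we obtain
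\begin{equation}\label{eq:mix}
\Pi_y=\E'\int_{\R^m}\pi_{y'}\;g_{\kappa t}(y-y')\,dy' .
\end{equation}

\smallskip\noindent\emph{Step 2: conditioning on the sum.}
By rotation invariance,
$$H^+=\frac{\alpha H+\beta H'}{\sqrt{\alpha^2+\beta^2}},\qquad H^-=\frac{\beta H-\alpha H'}{\sqrt{\alpha^2+\beta^2}}$$
are independent fields at scale $\kappa r$. The map $\tilde F$, and with it $\pi_y$ and $Z$, depends only on $H^+$. On the other hand
$$W=\Big[\frac{\tilde F-z}{\sqrt t}-\frac{\beta^2H^+}{\sqrt{\alpha^2+\beta^2}}\Big]+\gamma H^-,\qquad\gamma=\frac{\alpha\beta}{\sqrt{\alpha^2+\beta^2}},$$
and $\gamma^2\ge(1-2\kappa)/(1+\kappa)\ge1-3\kappa$. The bracket depends only on $H^+$. It belongs to $L^2(\pi_y)$, thanks to the Gaussian weight and to the fact that $H^+\in L^2(\mu)$ almost surely.

Call a point $y$ \emph{bad} if $Z(y)\ge\kappa^{5m}$ and the inequality $\Cov_{\pi_y}(W)\ge(1-10\kappa)\Id$ fails. The set $\mathcal B$ of bad points is $\Lambda$-periodic. Fix $y$ and condition on $H^+$. If $Z(y)\ge\kappa^{5m}$, the first marginal of $\pi_y/Z(y)$ gives mass at most $MQ(r)\kappa^{-5m}\le\kappa^{6m}$ to each ball of radius $r$. Lemma \ref{lem:gram} then applies to the field $H^-$, with $f$ equal to the bracket divided by $\gamma$. We deduce that $\PP(y\in\mathcal B\mid H^+)\le\eta^2$ in all cases. Since $Z$ depends only on $H^+$ and has integral $1$, the random variable
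$$Y:=\E'\int_{\R^m/\Lambda}Z\,\indic_{\mathcal B}\,dy$$
has expectation at most $\eta^2$. It is a function of $H$. By Proposition \ref{prop:trunc}, the variable $\mu(\hat H\ne H)$ also has expectation at most $\eta^2$. So, with probability at least $1-2\eta$,
\begin{equation}\label{eq:event}
Y\le\eta\qquad\text{and}\qquad\mu(\hat H\ne H)\le\eta .
\end{equation}
We fix a realization of $H$ satisfying \eqref{eq:event}.

\smallskip\noindent\emph{Step 3: a bound at every point.}
By the definition of $\mathcal B$, for every $y'$,
$$Z(y')\Cov_{\pi_{y'}}(W)\ge\big((1-10\kappa)Z(y')-\kappa^{5m}-Z(y')\indic_{\mathcal B}(y')\big)\Id .$$
The function $W$ depends neither on $H'$ nor on $y'$. We can thus average this inequality as in \eqref{eq:mix} and use superadditivity. Because $p_{\kappa t}\le M$, the average of the last term is at most $MY\le\kappa^{5m}$. In view of \eqref{eq:cov} we get, for \emph{all} $y$,
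\begin{equation}\label{eq:untrunc}
\rho\,\big(\Id+t\nabla^2\log\rho\big)\ge\big((1-10\kappa)\rho-2\kappa^{5m}\big)\Id .
\end{equation}

\smallskip\noindent\emph{Step 4: the truncation.}
Fix $y$ and a unit vector $\theta$. For $k=0,1,2$ let
$$s_k=\int\sum_{z\in\Lambda}\Big\langle\theta,\frac{y+z-F(x)}{\sqrt t}\Big\rangle^k g_t(y+z-F(x))\,d\mu(x),$$
and define $\hat s_k$ in the same way from $\hat F$. Then $s_0=\rho(y)$ and, by \eqref{eq:cov}, $s_0s_2-s_1^2=\rho^2(1+t\partial_\theta^2\log\rho)$; the same holds with hats. The integrands are bounded by $M$, so $|s_k|,|\hat s_k|\le M$ and $|s_k-\hat s_k|\le2\eta M$. Consequently $s_0s_2-s_1^2$ and $\hat s_0\hat s_2-\hat s_1^2$ differ by at most $8\eta M^2\le8\kappa^{10m}$.

Suppose that $\hat\rho(y)\ge\kappa^{4m}$. Then $|\rho-\hat\rho|\le\kappa\hat\rho$ at $y$, by \eqref{eq:M}, and \eqref{eq:untrunc} yields
\begin{align*}
\hat\rho^2(1+t\partial^2_\theta\log\hat\rho)&\ge(1-10\kappa)(1-\kappa)^2\hat\rho^2-2\kappa^{5m}(1+\kappa)\hat\rho-8\kappa^{10m}\\
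&\ge(1-12\kappa-3\kappa-\kappa)\,\hat\rho^2 .\qedhere
\end{align*}
\end{proof}

Since $b$ is arbitrary, the different scales do not interfere, and we can treat all of them at once.

\begin{cor}\label{cor:F}
Let $N\ge10^7$ be an integer and $\kappa_j=1/(Nj^3)$. There is a continuous map $F:\R^n\to\R^m$ such that
\begin{equation}\label{eq:F}
|F|\le N^2\sqrt m,\qquad\omega_\delta(F)\le6N^{15}\sqrt{n+m}\,\sum_{j\ge1}j^{44}v_j(\delta)\quad\text{for all }\delta>0,
\end{equation}
and such that $\rho_t=(F_\#\mu)*p_t$ satisfies, everywhere and for all $j\ge1$,
\begin{equation}\label{eq:hess}
t_j\,\rho_{t_j}\nabla^2\log\rho_{t_j}\ge-\big(20\kappa_j\,\rho_{t_j}+\min\{\rho_{t_j},\kappa_j^{4m}\}\big)\Id .
\end{equation}
\end{cor}

\begin{proof}
Let $i(j)=j+\lceil12\log_2(1/\kappa_j)\rceil$, a strictly increasing sequence. Then \eqref{eq:hyp} holds for $(\kappa,t,r)=(\kappa_j,t_j,r_{i(j)})$. Take independent fields $H_j$ at scales $\kappa_jr_{i(j)}$, truncate each with its own parameter $\kappa_j$, and set
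$$F=\sum_{j\ge1}F_j,\qquad F_j=2^{-j}\kappa_j^{-1/2}\hat H_j .$$
By Proposition \ref{prop:trunc}, $|F_j|\le2^{-j}\kappa_j^{-3/2}\sqrt m$. The series thus converges uniformly, and $|F|\le N^2\sqrt m$ because $\sum_j2^{-j}j^{9/2}\le\sqrt N$. The same proposition and the inequality $2^{-j}\le2\kappa_j^{-12}2^{-i(j)}$ give
$$\omega_\delta(F_j)\le3\sqrt{n+m}\;\kappa_j^{-5/2}\,2^{-j}\min\{1,\delta/r_{i(j)}\}\le6\sqrt{n+m}\;\kappa_j^{-29/2}\,v_{i(j)}(\delta).$$
As $\kappa_j^{-29/2}\le N^{15}i(j)^{44}$, the bounds \eqref{eq:F} hold almost surely.

For each $j$, condition on all the fields except $H_j$ and apply Lemma \ref{lem:key} with $b=F-F_j$. Since $\sum_j2e^{-m/(2\kappa_j)}<1$, some realization satisfies the conclusion of that lemma for all $j$. This gives \eqref{eq:hess} where $\rho_{t_j}\ge\kappa_j^{4m}$. Elsewhere \eqref{eq:hess} follows from \eqref{eq:cov}.
\end{proof}

It remains to rule out the regions where the density is very small. On the torus this is automatic, since semiconvexity prevents holes from opening as $t$ decreases.

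\begin{lem}\label{lem:holes}
Let $\Lambda=\Z^m$, let $\sigma$ be a probability on $\R^m$ and $\rho_t=\sigma*p_t$. Suppose that
$$t_j\,\rho_{t_j}\nabla^2\log\rho_{t_j}\ge-\ve_j(\rho_{t_j}+e^{-m})\Id\qquad\text{for all }j\ge1,$$
where $\ve_j>0$ and $\sum_j\sqrt{\ve_j}\le10^{-2}$. Then $\rho_{t_j}\ge e^{-m}$ for all $j\ge1$, and hence $t_j\nabla^2\log\rho_{t_j}\ge-2\ve_j\Id$.
\end{lem}

\begin{proof}
Set $u_j=\log(\rho_{t_j}+e^{-m})$ for $j\ge0$. By \eqref{eq:theta} we have $-m/100\le u_0\le m/2$. For $j\ge1$, superadditivity gives $\nabla^2u_j\ge-(\ve_j/t_j)\Id$, so that
\begin{equation}\label{eq:taylor}
u_j(y+h)\ge u_j(y)+\langle\nabla u_j(y),h\rangle-\frac{\ve_j}{2t_j}|h|^2\qquad\text{for all }y,h\in\R^m .
\end{equation}
Moreover, if $G$ is a standard Gaussian vector of $\R^m$,
\begin{equation}\label{eq:semi}
u_{j-1}(y)=\log\E\exp u_j\big(y+\sqrt{3t_j}\,G\big).
\end{equation}
Jensen's inequality and \eqref{eq:taylor} give $u_{j-1}\ge u_j-\frac32\ve_jm$. Summing, we find $u_j\le m$ for all $j$. Clearly $u_j\ge-m$ as well, so the choice $h=t_j\nabla u_j(y)/\ve_j$ in \eqref{eq:taylor} shows that $|\nabla u_j|\le2\sqrt{\ve_jm/t_j}$.

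We insert this in \eqref{eq:semi} and use the concentration inequality $\log\E e^{a|G|}\le a\sqrt m+a^2/2$, with $a=\sqrt{12\ve_jm}$. The result is
$$u_{j-1}\le u_j+\big(\sqrt{12\ve_j}+6\ve_j\big)m\le u_j+4\sqrt{\ve_j}\,m .$$
Summing again, we obtain $u_j\ge-m/4$. Therefore $\rho_{t_j}\ge e^{-m/4}-e^{-m}\ge e^{-m}$.
\end{proof}

All the pieces can now be put together.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\Lambda=\Z^m$ and $N=10^7$, and let $F$ be given by Corollary \ref{cor:F}. Since $\kappa_j^{4m}\le\kappa_je^{-m}$, inequality \eqref{eq:hess} implies the hypothesis of Lemma \ref{lem:holes} with $\ve_j=20\kappa_j$, and indeed $\sum_j\sqrt{\ve_j}<10^{-2}$. So Proposition \ref{prop:flow} applies with $a_j=2\ve_j$. For every integer $k\ge2$ it provides a map $S_k$ of the torus which sends $\rho_{1/k}$ to $\rho_k$, with $\Lip(S_k)\le\exp(3\sum_j\ve_j+\frac12)\le2$.

A subsequence of $(S_k)$ converges uniformly to a $2$-Lipschitz map $S$. Let $\bar F$ be the reduction of $F$ modulo $\Z^m$. As $k\to\infty$, $\rho_{1/k}$ converges weakly to $\bar F_\#\mu$ and $\rho_k$ converges to $1$. Hence $S\circ\bar F$ sends $\mu$ to the uniform measure on the torus. Finally, the folding
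$$U(y)=\big(2\dist(y_1,\Z),\dots,2\dist(y_m,\Z)\big)$$
is $2$-Lipschitz and sends that measure to $\lambda_m$; in each coordinate it is the tent map of \cite[Section 4]{LPS}. The map $T=U\circ S\circ\bar F$ satisfies $T_\#\mu=\lambda_m$ and $\omega_\delta(T)\le4\,\omega_\delta(F)$, and \eqref{eq:main} follows from \eqref{eq:F}.
\end{proof}

\section{Three counter-examples}

We use twice the following observation. Let $\Omega$ be compact and convex, and suppose that $\liminf_{\delta\to0}K_\delta/\delta<L$. Along a sequence $\delta_k\to0$ there are then transport maps with $|T_k(x)-T_k(x')|\le L(|x-x'|+\delta_k)$. By the usual diagonal argument a subsequence converges uniformly, and the limit is an $L$-Lipschitz map sending $\mu$ to $\lambda_m$.

\smallskip
\emph{Some dimension has to be lost.} Let $m=n\ge2$. By \cite[Theorem 4.1 and Lemma 2.4]{DKK}, there is a positive continuous probability density on $[0,1]^n$ which no Lipschitz map sends to $\lambda_n$. After a dilation it is bounded by $1$, so the second statement of Corollary \ref{cor:lip} fails for $m=n$, even with a constant depending on $\mu$. For this measure $V_\delta\le C\delta$, while $K_\delta/\delta\to\infty$ as $\delta\to0$ by the observation. Thus the logarithmic factor in Corollary \ref{cor:log} cannot be replaced by a constant. We do not know its true order.

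\smallskip
\emph{The dependence on $n$ is sharp.} Let $\mu$ be uniform on the unit ball of $\R^n$, so that $Q(r)\le r^n$. The Poincar\'e inequality on the ball gives $\Var_\mu(f)\le C\Lip(f)^2/n$. Each coordinate of a transport onto $\lambda_m$ has variance $\frac1{12}$, so every such map has Lipschitz constant at least $c\sqrt n$. For fixed $\ve$, Corollary \ref{cor:lip} is therefore optimal up to a constant, for all $m\le(1-\ve)n$. Moreover $V_\delta\le\delta$ when $m\le n$, so the observation shows that $\sqrt{n+m}$ cannot be replaced by $\sqrt m$ in \eqref{eq:main}, even if the map is allowed to depend on $\delta$: for $m\le n/2$ the sum in \eqref{eq:main} is at most $C\delta$.

\smallskip
\emph{Monotone maps are far from optimal.} Let $m=n=2$ and $L\ge2$, and let $\mu$ be uniform on $[0,L]\times[0,1/L]$. The Brenier and Knothe maps onto $\lambda_2$ are both equal to $(x_1,x_2)\mapsto(x_1/L,Lx_2)$. At scale $\delta=1/L$ this map has cost at least $1$, which is comparable to the diameter of the target. The map of Theorem \ref{thm:main} has cost at most $CL^{-1}\log^{45}L$.

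\section{Technical extensions}

We chose the cube as a target because the torus has no boundary, which made Lemma \ref{lem:holes} possible. Up to that lemma the argument did not use periodicity, and it gives more.

\subsection{Gaussian and uniformly log-concave targets}

A continuous image of a compactly supported measure is never Gaussian, so an error has to be allowed. It can be made exponentially small and one-sided.

\begin{thm}\label{thm:gauss}
Let $0<\tau<1$, let $\mu$ be an atomless probability on $\R^n$, and let $\nu=e^{-\varphi}dy$ be a probability on $\R^m$ such that $\varphi-|y|^2/2$ is convex. There is a continuous map $T:\R^n\to\R^m$ such that
$$T_\#\mu\le(1+\tau^m)\,\nu$$
and \eqref{eq:main} holds with a constant depending only on $\tau$. In particular, if $\mu$ has a density bounded by $1$ and $m\le(1-\ve)n$, then $\Lip(T)\le C(\ve,\tau)$ and $\sup_A|T_\#\mu(A)-\nu(A)|\le\tau^m$.
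\end{thm}

We rely on Caffarelli's theorem \cite{Caf} in the following form (see \cite{Kol}): if $\rho$ is a smooth positive probability density on $\R^m$ with $\nabla^2\log\rho\ge-\Id$, and $\nu$ is as above, then a $1$-Lipschitz map sends $\rho$ to $\nu$.

\begin{proof}
Apply Corollary \ref{cor:F} with $\Lambda=\{0\}$ and $N=\max\{10^7,\lceil27/\tau\rceil\}$, and set $R=N^2$. We cover the region where $\rho_t$ is small with the background $h_t=\tau^mg_{R^2+t}$. We claim that
\begin{equation}\label{eq:back}
\min\{\rho_{t_j},\kappa_j^{4m}\}\le\kappa_j\,h_{t_j}\qquad\text{on }\R^m .
\end{equation}
If $|y|\le2R\sqrt m$, then
$$h_{t_j}(y)\ge\tau^m(4\pi R^2)^{-m/2}e^{-2m}\ge\Big(\frac{\tau}{27R}\Big)^m\ge N^{-3m}\ge\kappa_j^{3m},$$
which gives \eqref{eq:back}. If $|y|\ge2R\sqrt m$, then $\rho_{t_j}(y)\le g_{t_j}(y/2)$, because $|F|\le R\sqrt m$. The ratio $g_{t_j}(y/2)/h_{t_j}(y)$ decreases with $|y|$, and on the sphere $|y|=2R\sqrt m$ we have
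$$g_{t_j}(y/2)\le\big(2^je^{-4^jR^2/2}\big)^m\le\kappa_j^{4m}\le\kappa_jh_{t_j}(y).$$
This proves the claim.

Let $\sigma=F_\#\mu+h_0\,dy$ and $\tilde\rho_t=\sigma*g_t=\rho_t+h_t$. From \eqref{eq:hess}, \eqref{eq:back}, the bound $\nabla^2\log h_t\ge-\Id$ and superadditivity, we get
$$t_j\nabla^2\log\tilde\rho_{t_j}\ge-(20\kappa_j+t_j)\,\Id .$$
By Proposition \ref{prop:flow}, for each $t<1$ a $2$-Lipschitz map sends $\tilde\rho_t$ to $\tilde\rho_1$. Since $\tilde\rho_1=\sigma*g_1$, we have $\nabla^2\log\tilde\rho_1\ge-\Id$, and Caffarelli's theorem applies after normalization. We thus obtain $2$-Lipschitz maps $S_t$ sending $\tilde\rho_t$ to $(1+\tau^m)\nu$.

The measures $\tilde\rho_t$, $t<1$, are tight, so $S_t(0)$ stays bounded. Along a sequence $t\to0$ the maps converge locally uniformly to a $2$-Lipschitz map $S$, and $S_\#\sigma=(1+\tau^m)\nu$. Since $F_\#\mu\le\sigma$, the map $T=S\circ F$ has the required properties. The Lipschitz bound follows as in Corollary \ref{cor:lip}.
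\end{proof}

\subsection{Wider classes of sources and targets}

By composition, Theorem \ref{thm:main} holds, with an extra factor $L$, for any target which is an $L$-Lipschitz image of $\lambda_m$. Using the monotone map in each coordinate, this covers products of densities which are supported on intervals and bounded below by $1/L$ there.

The source can likewise be any metric space $X$ endowed with a probability. Suppose that some $1$-Lipschitz map from $X$ to $\R^n$ has an image measure with density at most $A^n$. Dilating by $A$ and applying Corollary \ref{cor:lip}, we see that $\lambda_m$ is a $CA\ve^{-45}$-Lipschitz image of $X$ for all $m\le(1-\ve)n$. The converse is trivial, since $\lambda_m$ itself has density $1$. Up to a factor $1-\ve$ in the dimension and a factor depending on $\ve$ in the metric, a space therefore has the uniform cube as a Lipschitz image exactly when it has some Lipschitz image with bounded density.

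\end{document}
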